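# The Pole at the Origin and Asymptotic Minimaxity of Horseshoe-type Priors Under $l_r$ Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed one-group shrinkage priors give asymptotically minimax estimates of a sparse normal mean vector under squared error, whether or not the prior density has a pole at the origin. We ask what happens when one prior is used with each of the $l_r$ losses, $0<r\le2$, and the Bayes estimate for that loss is reported. We consider global-local scale mixtures of normals with tail index $a$ and index $b$ at the origin. We show that a single choice of the global shrinkage parameter gives the minimax rate for every $r$ if and only if the prior density has a pole, that is, $b\le1/2$. The correct constant can be attained for every $r$ if and only if, in addition, $\sqrt{2a}\le1+\sqrt{1-2b}$. The horseshoe meets both conditions with equality. These statements come from an asymptotic formula for the maximum risk, which also covers the posterior mean and median.

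With a hyperprior on the global parameter and unknown sparsity, the Bayes estimates under the horseshoe are asymptotically minimax for every $r$. Those under the Strawderman–Berger, standard double Pareto and Cauchy priors miss the minimax rate by a polynomial factor for every $r<1/2$. Finally, the Bayes estimate is an exact thresholding rule precisely when $r+2b\le1$, and its support is then asymptotically Bayes optimal under sparsity (ABOS).

**Keywords:** minimaxity, $l_r$ loss, horseshoe, pole at the origin, three parameter beta, full Bayes, ABOS.

## 1. Introduction

A sparse mean vector is usually modeled in one of two ways. A two-groups prior puts an atom at zero and spreads the remaining mass over the line. A one-group prior is a continuous scale mixture of normals, with a global parameter controlling the overall shrinkage and local parameters allowing signals to escape it. The best known one-group prior is the horseshoe of Carvalho et al. (2010). It was proposed on the strength of two features, namely Cauchy-like tails and a pole at the origin.

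Minimax theory has so far found a use mainly for the tails. Van der Pas et al. (2014) showed that the horseshoe posterior mean attains the minimax $l_2$ rate over nearly black vectors, and asked which features of the prior are responsible. Ghosh and Chakrabarti (2015) obtained the correct constant for all "horseshoe-type" priors. This class contains the Strawderman–Berger and standard double Pareto priors, whose densities are bounded, so they concluded that the pole is not needed. The general contraction conditions of van der Pas et al. (2016) do not require it either.

Later work treated unknown sparsity (van der Pas et al., 2017), the effect of the tail on constants in $l_2$ and $l_1$ posterior contraction (Song, 2020), and lower order terms in the squared error of the posterior mean (Han, 2026). The usual argument for the pole is of another kind. It is a gain in Kullback–Leibler risk when the true mean is zero; see Carvalho et al. (2010) and Polson et al. (2026).

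For two-groups priors and thresholding rules, the customary benchmark is the whole family of $l_r$ losses, $0<r\le2$. Johnstone and Silverman (2004) and Castillo and van der Vaart (2012) obtained minimax rates over this family, and Abramovich et al. (2006) obtained the correct constants by false discovery rate thresholding. Small values of $r$ punish the accumulation of many tiny errors. The cited procedures avoid such errors by producing exact zeros, whereas a one-group posterior gives zero no mass. We know of no minimax result for horseshoe-type priors with $r<1$.

This leads to the question studied here. *Which one-group priors have Bayes estimates that are asymptotically minimax under every $l_r$ loss?* The prior is the same for all losses, and the estimate is the one that Bayesian decision theory prescribes for each.

The answer depends on the pole. Within the class described in Section 2, a pole is necessary and sufficient for attaining all the minimax rates with one prior. To attain all the constants as well, the pole must be strong enough relative to the tail, and we find the exact trade-off. The horseshoe has the weakest admissible pole and, given that pole, the lightest admissible tail. The distinction persists when the global parameter has a hyperprior. With $q_n$ non-zero means among $n$, the full Bayes horseshoe attains the correct constant for every $r$, while the Strawderman–Berger and standard double Pareto priors lose a factor $(n/q_n)^{1-2r+o(1)}$ for $r<1/2$.

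As in van der Pas et al. (2014) and Ghosh and Chakrabarti (2015), we treat zero and non-zero means separately and bound the shrinkage of large observations. The new difficulty is that the estimate has no closed form and, for $r<1$, minimizes a non-convex function. We show that its stationarity equation expresses it as a reweighted posterior mean, with weights that depend on the smallest local scales.

Section 2 describes the problem and the priors. Section 3 contains the minimaxity results, and Section 4 deals with exact zeros and multiple testing. Section 5 is a short discussion. Proofs are collected in the Appendix.

### Notations and Definition

We write $A\lesssim B$ if $A/B$ is bounded, $A\asymp B$ if also $B\lesssim A$, and $A\sim B$ if $A/B\to1$. The letters $c,C$ denote positive constants which may change from line to line. The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. Throughout, $1\le q_n=o(n)$ and $N=\log(n/q_n)$.

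**Definition 1.1.** An estimator *attains the minimax rate* if the ratio of its maximum risk to the minimax risk is bounded. It is *asymptotically minimax* if this ratio tends to 1.

## 2. Estimation Under $l_r$ Loss and a General Class of One-Group Priors

We observe independent $X_i\sim\mathcal N(\theta_{0i},1)$, $i=1,\dots,n$. The mean $\theta_0$ lies in $l_0[q_n]$, the set of vectors with at most $q_n$ non-zero entries. For $0<r\le2$, put
$$\mathcal R_r(\hat\theta)=\sup_{\theta_0\in l_0[q_n]}E_{\theta_0}\sum_{i=1}^n|\hat\theta_i-\theta_{0i}|^r .$$
The minimax risk satisfies
$$\mathcal R_r^*=\inf_{\hat\theta}\mathcal R_r(\hat\theta)\sim q_n(2N)^{r/2}. \tag{2.1}$$
See Donoho et al. (1992) and Abramovich et al. (2006, Section 3.1). Since we allow bounded $q_n$, a short proof is included as Lemma A.6.

Given the global parameter $\tau\in(0,1]$, the prior makes the coordinates independent, with
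$$\theta_i\mid\lambda_i,\tau\sim\mathcal N(0,\lambda_i^2\tau^2),\qquad \pi(\lambda_i^2)=K(\lambda_i^2)^{-a-1}L(\lambda_i^2),\qquad a>0 .$$
The following two assumptions are in force throughout. The first is implied by the tail condition of Ghosh and Chakrabarti (2015). The second describes the prior near the origin.

**Assumption 2.1.** The function $L$ is measurable, positive and bounded, and $\inf_{t\ge t_0}L(t)>0$ for some $t_0>0$.

**Assumption 2.2.** As $t\downarrow0$, either $\Pr(\lambda_i^2\le t)\asymp t^b$ for some $b\in(0,1)$, or $\Pr(\lambda_i^2\le t)\lesssim t$. In the second case we put $b=1$.

The supremum of the prior density of $\theta_i$ is $E(\lambda_i^{-1})/(\tau\sqrt{2\pi})$. Hence *the density has a pole at the origin if and only if $b\le1/2$.*

The three parameter beta priors of Armagan et al. (2011) have $\pi(t)\propto t^{b'-1}(1+t)^{-a-b'}$, so that $b=\min\{b',1\}$. They include the horseshoe, with $(a,b)=(1/2,1/2)$, and the Strawderman–Berger prior, with $(a,b)=(1/2,1)$. The generalized double Pareto priors of Armagan et al. (2013) and the Student priors have $b=1$. A half-$t$ law for $\lambda_i$ with $k$ degrees of freedom gives $(a,b)=(k/2,1/2)$. Priors with $a=1/2$ are called *horseshoe-type*.

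For $0<s\le2$, the Bayes estimate under $l_s$ loss applies to each coordinate the function
$$T_{\tau,s}(x)\in\arg\min_{d\in\mathbb R}E\big(|\theta_i-d|^s\mid X_i=x,\tau\big).$$
If the minimizer is not unique, any measurable choice may be made. Thus $T_{\tau,2}$ is the posterior mean and $T_{\tau,1}$ is the posterior median. Our main interest is in $s=r$, but we allow $s\ne r$ in order to cover these two summaries.

The results are expressed through one exponent. Let $\mu=\min\{1,s+2b-1\}$ and $\nu=\min\{1,1+2a-s\}$, and define
$$\gamma_s=\begin{cases}\infty,&\mu\le0,\\ 1+\nu/\mu,&\mu>0,\ \nu>0,\\ 2a/(s-1),&\nu\le0.\end{cases} \tag{2.2}$$
Lemmas A.3 and A.5 show that $T_{\tau,s}$ shrinks a typical noise observation to size $\tau^{\gamma_s+o(1)}$.

## 3. Asymptotic Minimaxity and the Pole at the Origin

### 3.1. The Global Parameter as a Tuning Parameter

The first theorem gives the maximum risk and the best constant that tuning can achieve.

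**Theorem 3.1.** *Let $r,s\in(0,2]$ and $m=\min\{r\gamma_s,2a\}$.*

*(i) If $\tau=\tau_n\to0$, then*
$$\mathcal R_r(T_{\tau,s})=q_n\{2\log(1/\tau^{2a})\}^{r/2}(1+o(1))+n\,\tau^{m+o(1)} .$$

*(ii) The best attainable constant is*
$$\lim_{n\to\infty}\ \inf_{0<\tau\le1}\frac{\mathcal R_r(T_{\tau,s})}{\mathcal R_r^*}=\Big(\frac{2a}{m}\Big)^{r/2}.$$

*(iii) If $r\gamma_s>2a$, then $T_{\tau,s}$ is asymptotically minimax under $l_r$ loss whenever $\log(1/\tau^{2a})\sim N$ and $\tau^{2a}=o(N^{a+1/2}q_n/n)$.*

*Proof.* See Appendix.

For $a=1/2$, part (iii) covers both standard choices, $\tau=q_n/n$ and $\tau=(q_n/n)\sqrt N$. The case $r=s=2$ then recovers the exact minimaxity theorem of Ghosh and Chakrabarti (2015).

By part (ii), some tuning is asymptotically minimax exactly when $r\gamma_s\ge2a$. The table lists the losses for which this holds.

| Prior | $(a,b)$ | Mean | Median | Bayes estimate, $s=r$ |
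|---|---|---|---|---|
| Horseshoe | $(\frac12,\frac12)$ | $r\ge1$ | $r\ge\frac12$ | every $r$ |
| Strawderman–Berger, standard double Pareto, Cauchy | $(\frac12,1)$ | $r\ge1$ | $r\ge\frac12$ | $r\ge\frac12$ |
| Half-$t$ local scales, $1<k<2$ | $(\frac k2,\frac12)$ | $r\ge1$ | $r\ge\frac k2$ | $r\ge k-1$ |
| Three parameter beta, $b<\frac12$ | $(\frac12,b)$ | $r\ge1$ | $r\ge\frac{2b}{1+2b}$ | every $r$ |

Neither the mean nor the median separates the first two rows. The logarithmic pole of the horseshoe shows its effect only in the last column.

When $s=r$, the criterion simplifies. Define
$$f(r)=r+\frac{r}{\min\{1,r+2b-1\}}\quad\text{if } r+2b>1,\qquad f(r)=\infty\quad\text{otherwise}.$$
If $r<2a$, then $r\gamma_r=f(r)$. If $r\ge2a$, then both $r\gamma_r$ and $f(r)$ exceed $2a$. So for $s=r$ one may replace $r\gamma_s$ by $f(r)$ in Theorem 3.1, and likewise in Theorem 3.3 below.

In Theorem 3.1(ii), $\tau$ may depend on the loss. The next theorem requires one prior to serve all losses.

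**Theorem 3.2.** *Consider sequences $\tau_n\in(0,1]$ that do not depend on $r$.*

*(i) There is a sequence for which $T_{\tau_n,r}$ attains the minimax $l_r$ rate for every $r\in(0,2]$ if and only if the prior density has a pole at the origin.*

*(ii) There is a sequence for which $T_{\tau_n,r}$ is asymptotically minimax for every $r\in(0,2]$ if and only if*
$$b\le\tfrac12\qquad\text{and}\qquad\sqrt{2a}\le1+\sqrt{1-2b}. \tag{3.1}$$

*(iii) Suppose that the density is bounded and that $T_{\tau_n,2}$ attains the minimax $l_2$ rate. Then for each $\delta>0$ and all sufficiently small $r$, $\mathcal R_r(T_{\tau_n,r})\gtrsim n(q_n/n)^\delta$.*

*Proof.* See Appendix.

In terms of a prior density of order $|\theta|^{-\beta}$ near zero and $|\theta|^{-1-\alpha}$ at infinity, condition (3.1) reads $\sqrt\alpha\le1+\sqrt\beta$. A logarithmic pole counts as $\beta=0$. Thus a stronger pole compensates for a lighter tail, but no pole in the class suffices when $\alpha\ge4$.

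**Remark 3.1.** The losses for which a prior fails need not be those with the smallest $r$. For $a=0.9$ and $b=0.48$, the inequality $f(r)<2a$ holds on an interval with end points near $0.10$ and $0.74$. The Bayes estimate can be made asymptotically minimax on either side of this interval, but not inside it.

### 3.2. The Full Bayes Approach

Now let $q_n$ be unknown. Give $\tau$ a density on $[n^{-1/(2a)},1]$ that lies between two positive constants independent of $n$. For $a=1/2$, this includes the truncated half-Cauchy hyperprior of van der Pas et al. (2017). Let $\widehat T_s$ be the resulting Bayes estimate under $l_s$ loss. Its $i$-th coordinate minimizes $E(|\theta_i-d|^s\mid X_1,\dots,X_n)$.

**Theorem 3.3.** *Let $0<a<1$ and $r,s\in(0,2]$.*

*(i) If $r\gamma_s>2a$, then $\mathcal R_r(\widehat T_s)\sim\mathcal R_r^*$ for every sequence $1\le q_n=o(n)$.*

*(ii) If $r\gamma_s\le2a$ and $q_n\to\infty$, then*
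$$\mathcal R_r(\widehat T_s)=q_n\Big(\frac n{q_n}\Big)^{1-r\gamma_s/(2a)+o(1)} .$$

*Proof.* See Appendix.

When $r\gamma_s<2a$, a tuned procedure can rescue the rate for that one loss by taking $\tau$ much smaller than $(q_n/n)^{1/(2a)}$. The posterior of $\tau$ does not do this when the signals are strong. The loss of a constant in Theorem 3.1(ii) therefore becomes the loss of a power of $n/q_n$.

**Corollary 3.1.** *For a horseshoe-type prior, the following are equivalent:*

*(a) the prior density has a pole at the origin;*

*(b) $\widehat T_r$ attains the minimax $l_r$ rate for every $r\in(0,2]$ and every sequence $q_n$;*

*(c) $\widehat T_r$ is asymptotically minimax for every $r\in(0,2]$ and every sequence $q_n$.*

*Proof.* Here $2a=1$. If $b\le1/2$, then $f(r)\ge r+1>1$ for all $r$. If $b>1/2$, then $f(r)\to0$ as $r\to0$. Apply Theorem 3.3. ∎

## 4. Exact Zeros and Asymptotic Bayes Optimality Under Sparsity

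Tests based on one-group priors usually compare the posterior shrinkage weight with $1/2$; see Carvalho et al. (2010), Datta and Ghosh (2013) and Ghosh and Chakrabarti (2015). With a strong enough pole, the Bayes estimate makes the selection itself.

We use the framework of Bogdan et al. (2011). The means are drawn independently from $(1-p)\delta_0+p\,\mathcal N(0,\psi^2)$, where
$$p\to0,\qquad\psi^2\to\infty,\qquad\psi^{-2}\log\{\psi^2(1-p)^2/p^2\}\to C_*\in(0,\infty).$$
The hypotheses are $H_{0i}:\theta_i=0$, and the risk is the expected number of wrong decisions. Bogdan et al. showed that the Bayes oracle has risk $np\{2\Phi(\sqrt{C_*})-1\}(1+o(1))$. A rule with asymptotically the same risk is called ABOS.

**Theorem 4.1.** *Let $\zeta=\sqrt{2\log(1/\tau^{2a})}$.*

*(i) If $s+2b>1$, then $T_{\tau,s}(x)\ne0$ for all $x\neq0$ and all $\tau\in(0,1]$.*

*(ii) If $s+2b\le1$ and $\tau$ is sufficiently small, then $T_{\tau,s}(x)=0$ for $|x|\le\zeta$, and $|T_{\tau,s}(x)-x|\le C$ for $|x|\ge\zeta+1$.*

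*(iii) If $s+2b\le1$ and $\tau^{2a}\asymp p$, then the rule that rejects $H_{0i}$ when $T_{\tau,s}(X_i)\ne0$ is ABOS.*

*Proof.* See Appendix.

When $s+2b\le1$ we have $\gamma_s=\infty$. Hence, for $b<1/2$ and any tail index, one estimator tuned by the proportion of non-zero means is asymptotically minimax under all the $l_r$ losses and has an ABOS support.

## 5. Discussion

The tail and the pole of a one-group prior have separate effects. The tail fixes the threshold $\sqrt{2\log(1/\tau^{2a})}$, and with it the worst-case error at the signals. The pole helps determine how far the noise is shrunk. Squared error is insensitive to the pole to first order, which is why all horseshoe-type priors perform alike under that loss. The full range of $l_r$ losses is sensitive to it, and (3.1) is the exact balance required.

Some cases are not settled here. The equivalence with an unbounded density relies on the power behavior in Assumption 2.2, and we do not claim it for arbitrary mixing laws. Theorem 3.3 does not cover $a\ge1$, and on the boundary $r\gamma_s=2a$ it determines the risk only up to a factor $(n/q_n)^{o(1)}$.

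## Appendix

Lemmas A.1–A.5 concern a single observation $x$, and by symmetry we take $x\ge0$. To cover the full Bayes procedure, we let $\tau$ be a *random variable* in $(0,1]$, independent of $\lambda$. Constants never depend on its law. Here $E$ and $\Pr$ refer to the prior, $E(\cdot\mid x)$ refers to the posterior, and $T(x)$ is any minimizer of $E(|\theta-d|^s\mid x)$. Put
$$\sigma=\tau\lambda,\qquad\kappa=\frac1{1+\sigma^2},\qquad v=1-\kappa,\qquad\omega=\sqrt\kappa\,e^{vx^2/2},$$
$$\varepsilon=E\tau^{2a},\qquad\bar\tau=\varepsilon^{1/(2a)},\qquad\zeta=\sqrt{2\log(1/\varepsilon)},\qquad w(x)=\frac{e^{x^2/2}}{(1+|x|)^{1+2a}} .$$
Given $(x,\sigma)$, we have $\theta\sim\mathcal N(vx,v)$. The posterior law of $\sigma$ has density $\omega/E\omega$ with respect to its prior law.

The density of $\sigma^2$ at $u$ is $Ku^{-a-1}E[\tau^{2a}L(u/\tau^2)]$. By Assumption 2.1,
$$\Pr(\sigma>u)\le C\varepsilon u^{-2a},\qquad u>0. \tag{A.1}$$
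For the same reason, the density of $\kappa$ is at most $C\varepsilon\kappa^{a-1}$ on $(0,1/2]$ and at least $c\varepsilon\kappa^{a-1}$ on $(0,\kappa_0]$, where $\kappa_0=1/(1+t_0)$. Markov's inequality gives $\Pr(\tau^{2a}\le2\varepsilon)\ge1/2$. Therefore
$$\Pr(\sigma\le\bar\tau)\ge c,\qquad\text{and if }b<1,\quad\Pr(\sigma\le u\bar\tau)\ge cu^{2b}\ \text{ for }0<u\le1. \tag{A.2}$$

**Lemma A.1.** *Let $D=\{\sigma>1/(1+x)\}$ and $0<r\le2$.*

*(a) $\omega\le2$ outside $D$, and $E[\omega\kappa^j;D]\le C\varepsilon w(x)(1+x)^{-2j}$ for $j=0,2$.*

*(b) $E\omega\ge c$ and $E[\omega;\kappa\le\kappa_0]\ge c\varepsilon w(x)$.*

*(c) $Ev^{r/2}\le C(1+\zeta^2)\bar\tau^{\min\{r,2a\}}$. If $a<1$, then $Ev\le C\varepsilon$.*

*(d) $E(|\theta|^r\mid x)\le C\{Ev^{r/2}+\varepsilon w(x)(1+x)^r\}$.*

*Proof.* (a) Outside $D$ we have $vx^2\le1$. On $D\cap\{\sigma\le1\}$ we have $\omega\le e^{x^2/4}$, so by (A.1) this event contributes at most $C\varepsilon(1+x)^{2a}e^{x^2/4}$. The event $\{\sigma>1\}$ contributes at most
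$$C\varepsilon e^{x^2/2}\int_0^{1/2}\kappa^{a+j-1/2}e^{-\kappa x^2/2}\,d\kappa .$$
Both quantities are at most $C\varepsilon w(x)(1+x)^{-2j}$.

(b) The first bound follows from $\omega\ge\sqrt\kappa$ and (A.2). For the second, integrate over $\kappa\le\kappa_0/(1+x)^2$.

(c) Use $\sqrt v\le\min\{\sigma,1\}$ and (A.1) to get $Ev^{r/2}\le\int_0^1ru^{r-1}\min\{1,C(\bar\tau/u)^{2a}\}\,du$. Splitting the integral at $\bar\tau$ gives both claims.

(d) We have $E(|\theta|^r\mid x,\sigma)\le C(\sqrt v+vx)^r$. This is at most $Cv^{r/2}$ outside $D$ and at most $C(1+x)^r$ on $D$. Now apply (a) and (b). ∎

The next lemma replaces the explicit formula for the posterior mean. Define $Q(d)=(E\omega)\,E(|\theta-d|^s\mid x)$ and, for $d>0$,
$$A(d)=E[\omega(\sqrt v+d)^{s-2}],\qquad B(d)=E[\omega v(\sqrt v+d)^{s-2}].$$
The function $Q$ is continuous and tends to infinity with $|d|$, so minimizers exist.

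**Lemma A.2.** *(a) We have $0\le T(x)\le x$. For $d>0$,*
$$Q'(d)=k_1\,dA(d)-k_2\,xB(d), \tag{A.3}$$
*where $k_1,k_2$ may vary but always lie between $c(1+x)^{-2}$ and $C(1+x)^2$.*

*(b) If $r>0$ and $r\ge s-1$, then $|T(x)-z|^r\le CE(|\theta-z|^r\mid x)$ for every real $z$. If $s\le1$ and $T(x)>0$, then $E(\min\{|\theta|/T(x),1\}\mid x)\ge c$.*

*(c) If $x\ge\zeta+1$, then $|T(x)-x|\le C$. Hence $|T(x)-x|\le\min\{x,\zeta+C\}$ for all $x\ge0$.*

*Proof.* (a) The function $\rho(u)=E|Z-u|^s$ is smooth and even, with
$$\rho'(u)=s\int_0^\infty t^{s-1}\{\phi(t-u)-\phi(t+u)\}\,dt .$$
Thus $\rho'(u)>0$ for $u>0$, $\rho''(0)>0$, and $\rho'(u)\sim su^{s-1}$ as $u\to\infty$. It follows that $\rho'(u)/u\asymp(1+|u|)^{s-2}$ on the real line.

Since $Q(d)=E[\omega v^{s/2}\rho((d-vx)/\sqrt v)]$, we obtain for $d\neq0$
$$Q'(d)=E[\omega W(d-vx)],\qquad\text{where }W\asymp(\sqrt v+|d-vx|)^{s-2}.$$
As $v\le\sqrt v$, the ratio of $\sqrt v+|d-vx|$ to $\sqrt v+|d|$ lies between $(1+x)^{-1}$ and $1+x$. In particular $W\le C(1+x)^2|d|^{s-2}$, which justifies differentiating under the expectation. The same comparison gives (A.3). Also, $Q'(d)<0$ for $d<0$ and $Q'(d)>0$ for $d>x$, so every minimizer lies in $[0,x]$.

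(b) Suppose that $T(x)\ne z$, and let $U=(\theta-z)/(T(x)-z)$. Minimality gives $E(|U-1|^s-|U|^s\mid x)\le0$. The function $|u-1|^s-|u|^s$ exceeds $1/2$ near zero. It is everywhere at least $-1$ if $s\le1$, and at least $-s|u|^{s-1}$ if $s>1$. So it is at least $1/2-C|u|^r$, and for $s\le1$ it is also at least $1/2-C\min\{|u|,1\}$. Taking posterior expectations proves both claims.

(c) If $x\ge\zeta+1$, then $x^2-\zeta^2\ge x$, and so $\varepsilon w(x)\ge e^{x/2}(1+x)^{-1-2a}$. By Lemma A.1(a) and (b),
$$E(|\theta-x|^2\mid x)\le1+x^2\frac{E[\omega\kappa^2]}{E\omega}\le1+\frac{Cx^2}{\varepsilon w(x)}+\frac{Cx^2}{(1+x)^4}\le C .$$
Apply (b) with $r=2$ and $z=x$. The last assertion then follows from (a). ∎

**Lemma A.3.** *Let $\varepsilon$ be sufficiently small, let $0\le x\le\zeta-1$, and put $y=\varepsilon e^{x^2/2}$. If $\mu\le0$, then $T(x)=0$. If $\mu>0$, then $T(x)\le\zeta^Cy^{\gamma_s/(2a)}$.*

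*Proof.* We first show that, for every $x\ge0$ and $t\in[\bar\tau,1]$,
$$dA(d)\ge\begin{cases}c\,t^{s-1}(d/t)^{\mu},&0<d\le t,\\ c\,d^{s-1},&d>t.\end{cases} \tag{A.4}$$
On $\{\sigma\le t\}$ we have $\omega\ge2^{-1/2}$ and $\sqrt v\le t$. By (A.2), $A(d)\ge c\max\{d,t\}^{s-2}$. If $d\le t$ and $b<1$, restricting instead to $\{\sigma\le d\}$ gives $A(d)\ge cd^{s-2}(d/t)^{2b}$. These two bounds prove (A.4), since $\mu=1$ when $b=1$.

Now take $t=y^{1/(2a)}\ge\bar\tau$. Since $y\le e^{1/2-\zeta}$, any fixed positive power of $t$ is eventually smaller than any fixed negative power of $\zeta$, uniformly in $x$. By Lemma A.1(a) and (c),
$$B(d)\le E[\omega v^{s/2}]\le2Ev^{s/2}+Cy\le C\zeta^2t^{\min\{s,2a\}} .$$
Suppose that $d=T(x)>0$. Then $Q'(d)=0$, and (A.3) gives
$$dA(d)\le\zeta^Ct^{\min\{s,2a\}}=\zeta^Ct^{s-1+\nu}. \tag{A.5}$$

Let $\nu>0$. We claim that $d\le t$. Otherwise (A.4) gives $d^{s-1}\le\zeta^Ct^{s-1+\nu}$. For $s\le1$ this contradicts $d^{s-1}\ge\zeta^{-1}$, and for $s>1$ it contradicts $d^{s-1}\ge t^{s-1}$. Hence $d\le t$, and
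$$(d/t)^\mu\le\zeta^Ct^\nu<1 .$$
This is impossible if $\mu\le0$. If $\mu>0$, it gives $d\le\zeta^Ct^{1+\nu/\mu}$.

Let $\nu\le0$, so that $s\ge1+2a$ and $\gamma_s=2a/(s-1)\le1$. Either $d\le t\le t^{\gamma_s}$, or (A.4) and (A.5) give $d^{s-1}\le\zeta^Ct^{2a}$. In both cases $d\le\zeta^Ct^{\gamma_s}$. ∎

**Lemma A.4.** *Let $R_0=\int|T(x)|^r\phi(x)\,dx$ and $g=r\gamma_s/(2a)$. Then*
$$R_0\le C\varepsilon^{\min\{g,1\}}e^{2\zeta}. \tag{A.6}$$
*If $g>1$, then*
$$R_0\le C\varepsilon(1+\zeta)^{r-1-2a}. \tag{A.7}$$

*Proof.* Since $R_0\le E|Z|^r$, we may assume that $\varepsilon$ is small.

On $|x|\le\zeta-1$ we have $\phi(x)\le\varepsilon/y$ and $\varepsilon\le y\le e^{1/2-\zeta}$. By Lemma A.3, the integrand vanishes if $g=\infty$, and is otherwise at most $\zeta^C\varepsilon y^{g-1}$. This range therefore contributes at most $\zeta^C\varepsilon^g$ if $g\le1$, and at most $\zeta^C\varepsilon e^{-c\zeta}$ if $g>1$.

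Since $|T(x)|\le|x|$, the range $|x|>\zeta-1$ contributes at most $\zeta^C\varepsilon e^\zeta$. This proves (A.6). In the same way, the range $|x|>\zeta+1$ contributes at most $\zeta^C\varepsilon e^{-\zeta}$.

It remains to treat $\zeta-1<|x|\le\zeta+1$ when $g>1$. If $s>1$, then $\mu\ge s-1$ and $\nu\le1+2a-s$, so (2.2) gives $\gamma_s\le2a/(s-1)$. Thus $g>1$ always implies $r>s-1$. By Lemmas A.2(b) and A.1(d), on this range
$$|T(x)|^r\phi(x)\le C\varepsilon e^{\zeta}Ev^{r/2}+C\varepsilon\zeta^{r-1-2a}.$$
Lemma A.1(c) gives $Ev^{r/2}\le e^{-c\zeta^2}$, and (A.7) follows. ∎

**Lemma A.5.** *Let $\mu>0$ and $\delta>0$. There is $t_\delta>0$ such that, if $t\le t_\delta$ and $E\tau^{-2}\le t^{-2}$, then $T(x)\ge t^{\gamma_s+\delta}$ for all $x\in[1,2]$.*

*Proof.* Consider first any $t\le1$ with $E\tau^{-2}\le t^{-2}$. Jensen's inequality gives $\varepsilon\ge t^{2a}$ and $E\tau^{-2b}\le t^{-2b}$. By Assumption 2.2, the variable $V=\min\{\sigma/t,1\}$ therefore satisfies $\Pr(V\le u)\le Cu^{2b}$.

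Fix $0<\mu'<\mu$, and let $u=d/t\le1$. We have $\sqrt v\ge tV/\sqrt2$ and
$$(V+u)^{s-2}\le u^{\mu'-1}(V+u)^{s-1-\mu'} .$$
The last factor has bounded expectation because $s-1-\mu'>-2b$. Hence, for every $x\ge0$,
$$dA(d)\le Ce^{x^2/2}\,t^{s-1}(d/t)^{\mu'},\qquad0<d\le t. \tag{A.8}$$

Now let $x\in[1,2]$. For $d\le1$, restricting to $\{\kappa\le\kappa_0\}$ and using Lemma A.1(b) gives $B(d)\ge ct^{2a}$. The event $\{\tau\ge t/2,\ 1\le\lambda\le2\}$ has probability at least $c$, and on it $\omega\ge c$ and $\sqrt v\ge ct$. For $d\le t$, it gives $B(d)\ge ct^s$ as well.

If $\nu>0$, then (A.3) and (A.8) give
$$Q'(d)\le t^{s-1}\{C(d/t)^{\mu'}-ct^\nu\},\qquad0<d\le t .$$
Choose $\mu'$ so that $\mu'(\nu/\mu+\delta)>\nu$. For small $t$, the right side is negative on $(0,t^{\gamma_s+\delta}]$.

If $\nu\le0$, then $dA(d)\le Cd^{s-1}$ gives $Q'(d)\le Cd^{s-1}-ct^{2a}$ for $d\le1$. For small $t$, this is again negative on $(0,t^{\gamma_s+\delta}]$.

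In both cases $Q$ is strictly decreasing on $[0,t^{\gamma_s+\delta}]$. Since $T(x)\ge0$, the lemma follows. ∎

**Lemma A.6.** *Relation (2.1) holds whenever $1\le q_n=o(n)$.*

*Proof.* For the upper bound, use the horseshoe with $\tau=q_n/n$ and $s=r$, so that $g>1$. By Lemma A.2(c) and (A.7), its risk is at most $q_nE(\sqrt{2N}+C+|Z|)^r+o(q_nN^{r/2})$.

For the lower bound we use the standard block prior (Johnstone, 2019, Chapter 8). Form $q_n$ disjoint blocks of size $k=\lfloor n/q_n\rfloor$, and fix $\delta\in(0,1)$. In each block, independently, put the value $h=(1-\delta)\sqrt{2\log k}$ at a uniformly chosen position $J$ and zeros elsewhere.

Within a block, let $P_j$ be the posterior probability that $J=j$. For every $d$,
$$P_j|h-d|^r+(1-P_j)|d|^r\ge h^r\min\{P_j(1-\delta)^r,(1-P_j)\delta^r\}.$$
The first term attains the minimum when $P_j\le\delta^r/2$. Summing over $j$, the Bayes risk of the block is at least $h^r(1-\delta)^r\Pr(P_J\le\delta^r/2)$. Finally,
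$$P_J\le\exp\{h(X_J-\max_{j\ne J}X_j)\}\to0$$
in probability. Letting $\delta\downarrow0$ completes the proof. ∎

**Proof of Theorem 3.1.** Here $\tau$ is not random, so $\varepsilon=\tau^{2a}$. Let $R_1=\sup_{\theta\in\mathbb R}E|T(\theta+Z)-\theta|^r$. Since $R_1\ge R_0$,
$$\mathcal R_r(T_{\tau,s})=q_nR_1+(n-q_n)R_0. \tag{A.9}$$

By Lemma A.2(c), $R_1\le E(\zeta+C+|Z|)^r$. Now let $\tau\to0$ and take $\theta=\zeta-\sqrt\zeta$. Then $|\theta+Z|\le\zeta-1$ with probability tending to one. On that event, $T(\theta+Z)\to0$ uniformly by Lemma A.3. Hence
$$R_1\sim\zeta^r\qquad\text{as }\tau\to0. \tag{A.10}$$

Next, for each $\delta>0$,
$$R_0\ge c_\delta\,\tau^{m(1+\delta)}\qquad\text{for all }\tau\in(0,1]. \tag{A.11}$$
Indeed, Lemma A.2(c) gives $T(x)\ge1$ for $x\ge\zeta+C$, so $R_0\ge1-\Phi(\zeta+C)$. This proves (A.11) when $m=2a$, and also when $\tau$ is bounded away from zero. If $m<2a$ and $\tau$ is small, apply Lemma A.5 with $t=\tau$.

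Part (i) follows from (A.6) and (A.9)–(A.11). Part (iii) follows from (A.7), (A.9), (A.10) and (2.1).

For part (ii), fix $\delta\in(0,1)$. With $\tau=(q_n/n)^{(1+\delta)/m}$, part (i) shows that the risk ratio tends to $\{(1+\delta)2a/m\}^{r/2}$. Conversely, if $\tau\le(q_n/n)^{(1-\delta)/m}$, then (A.10) bounds the ratio below by $\{(1-\delta)2a/m\}^{r/2}-o(1)$, uniformly in such $\tau$. For every larger $\tau$, (A.11) gives $nR_0\ge c_\delta q_n(n/q_n)^{\delta^2}$, which is of larger order than $\mathcal R^*_r$. Let $\delta\downarrow0$. ∎

**Proof of Theorem 3.2.** Suppose that $b\le1/2$, and put $\beta=1-2b$. For $r\le\beta$ we have $f(r)=\infty$, and for $r\ge1+\beta$ we have $f(r)=2r$. In between,
$$f(\beta+u)=1+\beta+u+\beta/u,\qquad0<u\le1 .$$
Therefore
$$\inf_{0<r\le2}f(r)=(1+\sqrt\beta)^2. \tag{A.12}$$

Let $m_*=\min\{(1+\sqrt\beta)^2,2a\}$, and define $\tau_n$ by $\tau_n^{m_*}=(q_n/n)\exp(-N^{2/3})$. For each $r$, with $s=r$, (A.6) gives
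$$nR_0\le Cq_n\exp\{-N^{2/3}+C\sqrt N\}=o(q_n).$$
By (A.9) and (A.10), the risk ratio tends to $(2a/m_*)^{r/2}$. This limit is finite, and it equals 1 under (3.1). Sufficiency in (i) and (ii) is proved.

If $b>1/2$, then $f(r)\to0$ as $r\to0$. Together with (A.12), this shows that $f(r)<2a$ for some $r$ whenever (3.1) fails. Theorem 3.1(ii) then gives necessity in (ii).

Finally, let $b>1/2$ and suppose that $T_{\tau_n,2}$ attains the minimax $l_2$ rate. By (A.10), $\tau_n\ge(q_n/n)^{C}$ for large $n$, where $C$ does not depend on $r$. By (A.11) with $\delta=1$,
$$\mathcal R_r(T_{\tau_n,r})\gtrsim n(q_n/n)^{2Cf(r)} .$$
Since $f(r)\to0$, this proves (iii), and hence necessity in (i). ∎

We turn to the full Bayes procedure. Let $X_{-i}$ denote the data without $X_i$. The posterior of $\theta_i$ given all the data equals its posterior given $X_i$ alone, computed with the law of $\tau$ given $X_{-i}$ as the hyperprior. So Lemmas A.1–A.5 apply conditionally on $X_{-i}$, with
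$$\varepsilon_i=E(\tau^{2a}\mid X_{-i}),\qquad\zeta_i=\sqrt{2\log(1/\varepsilon_i)} .$$

**Lemma A.7.** *Consider the setting of Theorem 3.3. Let $n$ be large, $1\le k\le n/2$ and $t_k=\sqrt{2\log(n/k)}$.*

*(a) There is a constant $C_1$ such that $\varepsilon_i\ge ck/n$ whenever at least $k-1$ entries of $X_{-i}$ exceed $t_k+C_1$ in absolute value.*

*(b) If $k\ge1/a$ and at least $k$ entries of $X_{-i}$ satisfy $w(X_j)\ge n$, then $E(\tau^{-2}\mid X_{-i})\le C(n/k)^{1/a}$.*

*(c) Let $\varepsilon_*=N^{a+1/4}q_n/n$. Then $E_{\theta_0}\varepsilon_i^2\le C\varepsilon_*^2$ for all $i$ and all $\theta_0\in l_0[q_n]$.*

*Proof.* Write $\xi=\tau^{2a}\in[1/n,1]$. The prior mass of $\{\xi\le u\}$ is at most $Cu^{1/(2a)}$. For $1/n\le u\le1/2$, the prior mass of $[u,2u]$ is at least $cu^{1/(2a)}$.

Given $\xi$, an observation has density $\phi\Lambda_\xi$, where $\Lambda_\xi(x)=E\omega$ is computed with $\tau$ fixed. There are constants $c_0,C_0$ such that
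$$e^{-C_0\xi}\{1+c_0\xi w(x)\}\le\Lambda_\xi(x)\le1+C_0\xi w(x). \tag{A.13}$$
For the upper bound, use $\omega\le1+vx^2$ outside $D$, together with $Ev\le C\xi$ and Lemma A.1(a). For the lower bound, $\omega\ge1-v$ and Lemma A.1(b) give $\Lambda_\xi\ge1-C\xi+c\xi w$, which suffices for small $\xi$. For the remaining $\xi$, use $\Lambda_\xi\ge c\max\{1,\xi w\}$.

Let $C'=(1+C_0)/c_0$ and $M=C'e^{2C_0}$. Put $I=[k/n,2k/n]$ and $I'=\{\xi:1/n\le\xi\le k/(Mn)\}$. The prior mass of $I'$ is at most $C$ times that of $I$. For $\xi\in I'$ and $\eta\in I$,
$$\prod_{j\ne i}\frac{\Lambda_\xi(X_j)}{\Lambda_\eta(X_j)}\le e^{2C_0k}\prod_{j\ne i}\frac{1+C_0\xi w(X_j)}{1+c_0\eta w(X_j)}, \tag{A.14}$$
and every factor of the last product is at most 1.

(a) If $|x|\ge t_k+C_1$ and $C_1$ is large, then
$$w(x)\ge(n/k)\,e^{C_1|x|/2}(1+|x|)^{-3}\ge Mn/k .$$
The corresponding factor in (A.14) is at most $C'/M=e^{-2C_0}$. With $k-1$ such factors, (A.14) is at most $e^{2C_0}$. The posterior mass of $I'$ is therefore at most $C$ times that of $I$. It follows that $\Pr(\xi>k/(Mn)\mid X_{-i})\ge c$, which proves (a).

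(b) If $w(X_j)\ge n$, then $\xi w(X_j)\ge1$, and the corresponding factor is at most $C'n\xi/k$. So (A.14) is at most $(Mn\xi/k)^k\le(Mn\xi/k)^{1/a}$. Hence $I'$ contributes at most $C(n/k)^{1/a}$ to the posterior mean of $\tau^{-2}=\xi^{-1/a}$. Outside $I'$, the same bound holds pointwise.

(c) We use a testing argument of the kind in Ghosal et al. (2000). For $j\ge0$ with $\xi_j=2^jq_n/n\le1$, let $I_j=[\xi_j,2\xi_j]\cap(0,1]$. Let $S_0$ be the set of zero coordinates other than $i$, so that $|S_0|\ge n/2$.

Let $\xi\in I_j$ and $\eta\in I_0$. By (A.13), $\Lambda_\xi/\Lambda_\eta\le C2^j$ everywhere, and $\prod_{l\in S_0}\Lambda_\eta(X_l)\ge e^{-Cq_n}$. We apply the first bound to the non-zero coordinates, of which there are at most $q_n$. Comparing the prior masses of $I_j$ and $I_0$ then gives
$$\Pr(\xi\in I_j\mid X_{-i})\le e^{Cq_n(j+1)}\,\bar\Lambda_j, \tag{A.15}$$
where $\bar\Lambda_j$ is the average of $\prod_{l\in S_0}\Lambda_\xi(X_l)$ under the prior conditioned on $I_j$.

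Put $z_j=\sqrt{2\log(1/\xi_j)}+C_2$. For $\xi\in I_j$, (A.13) shows that the density $\phi\Lambda_\xi$ gives $\{|x|>z_j\}$ probability at least $p_j=c\,\xi_j(1+z_j)^{-2a}$. If $C_2$ is a large constant, then
$$\Pr(|Z|>z_j)\le\xi_je^{-C_2z_j/2}\le p_j/4 .$$

Let $F_j$ be the event that at most $|S_0|p_j/2$ of the $|X_l|$, $l\in S_0$, exceed $z_j$. By Chernoff's bounds, the complement of $F_j$ has probability at most $e^{-cnp_j}$ under $\theta_0$. Also, $F_j$ has probability at most $e^{-cnp_j}$ when these coordinates are drawn from $\phi\Lambda_\xi$ with $\xi\in I_j$. The latter gives $E_{\theta_0}[\bar\Lambda_j;F_j]\le e^{-cnp_j}$. Since $np_j\ge cq_n2^jN^{-a}$, (A.15) yields
$$E_{\theta_0}\Pr(\xi\in I_j\mid X_{-i})\le2\exp\big[q_n\{C(j+1)-c2^jN^{-a}\}\big].$$

If $2^j\ge N^{a+1/4}$, then $2^jN^{-a}\ge2^{j/5}$ because $a<1$. For large $n$, the last bound is then at most $8^{-j}$ for all such $j$. By Jensen's inequality,
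$$E_{\theta_0}\varepsilon_i^2\le(2\varepsilon_*)^2+\sum_{j\ge0}(2\xi_j)^28^{-j}\le C\varepsilon_*^2 .\qquad∎$$

**Proof of Theorem 3.3.** Write $\hat\theta=\widehat T_s$, and let $S$ be the support of $\theta_0\in l_0[q_n]$.

*Non-zero means.* As in analyses of false discovery rate thresholding (Abramovich et al., 2006), we compare the ordered observations with the levels $t_k$. Let $|X_i|$ be the $k$-th largest of the $|X_j|$, $j\in S$. Either $|X_i|\le t_k+C_1$, or Lemma A.7(a) gives $\zeta_i\le t_k+C$. In both cases, Lemma A.2(c) gives $|\hat\theta_i-X_i|\le t_k+C$.

The function $u\mapsto(\sqrt u+C)^r$ is concave, and $q_n^{-1}\sum_{k\le q_n}t_k^2\le2N+2$. Therefore, for every data vector,
$$\sum_{i\in S}|\hat\theta_i-X_i|^r\le q_n(\sqrt{2N+2}+C)^r .$$
For any $\delta>0$ we have $|u+z|^r\le(1+\delta)|u|^r+C_\delta|z|^r$. So the non-zero means contribute at most $q_n(2N)^{r/2}(1+o(1))$ to the risk, uniformly in $\theta_0$.

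*Zero means.* For $i\notin S$, the variable $X_i$ is standard normal and independent of $X_{-i}$. Let $F(\varepsilon)$ be the right side of (A.7) if $g>1$, and the right side of (A.6) if $g\le1$. By Lemma A.4, $E_{\theta_0}|\hat\theta_i|^r\le E_{\theta_0}F(\varepsilon_i)$.

The values of $\zeta$ at $\varepsilon$ and at $\varepsilon_*$ differ by at most $\sqrt{2|\log(\varepsilon/\varepsilon_*)|}$. For either choice of $F$, this gives
$$F(\varepsilon)\le CF(\varepsilon_*)\{1+(\varepsilon/\varepsilon_*)^2\},\qquad0<\varepsilon\le1 .$$
By Lemma A.7(c), the zero means contribute at most $CnF(\varepsilon_*)$. If $g>1$, this is $O(q_nN^{r/2-1/4})$, and (i) follows from (2.1). If $g\le1$, it is $q_n(n/q_n)^{1-g+o(1)}$, which gives the upper bound in (ii).

*Lower bound in (ii).* Let $\theta_0$ have $q_n$ entries equal to $n$ and the rest zero. With probability tending to one, $w(X_j)\ge n$ for all $j\in S$. For $i\notin S$, this event depends only on $X_{-i}$. On it, Lemma A.7(b) with $k=q_n$ gives $E(\tau^{-2}\mid X_{-i})\le t^{-2}$, where $t=c(q_n/n)^{1/(2a)}$.

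Since $\gamma_s<\infty$, we have $\mu>0$. By Lemma A.5, $\hat\theta_i\ge t^{\gamma_s+\delta}$ on this event whenever $X_i\in[1,2]$. Thus $\mathcal R_r(\widehat T_s)\ge cn\,t^{r(\gamma_s+\delta)}$ for every $\delta>0$ and all large $n$. This proves (ii). ∎

**Proof of Theorem 4.1.** (i) Let $x>0$. By (A.8) with $t=\tau$, $dA(d)\to0$ as $d\downarrow0$. The function $B$ is positive and non-increasing. So (A.3) gives $Q'(d)<0$ for small $d>0$, and zero is not a minimizer.

(ii) The second claim is Lemma A.2(c). For the first, note that $\mu\le0$ and $s<1$. Suppose that $0\le x\le\zeta$ and $d=T(x)>0$. By Lemma A.1(a), $B(d)\le E\omega\le C$. Then (A.3), together with (A.4) for $t=\tau$, gives
$$c\max\{d,\tau\}^{s-1}\le dA(d)\le C\zeta^5 .$$
For small $\tau$, this forces $d\ge\zeta^{-C}$. Splitting according to $D$ as in Lemma A.1(d), we obtain
$$E(\min\{|\theta|/d,1\}\mid x)\le C\{\zeta^CE\sqrt v+\varepsilon w(x)\}.$$
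The right side tends to zero as $\tau\to0$, uniformly in $0\le x\le\zeta$. This contradicts Lemma A.2(b).

(iii) By (ii), the probability of a type I error is at most $\Pr(|Z|>\zeta)\le C\tau^{2a}/\zeta=o(p)$. The probability of a type II error lies between $\Pr(\sqrt{1+\psi^2}\,|Z|\le\zeta)$ and $\Pr(\sqrt{1+\psi^2}\,|Z|\le\zeta+1)$. Since $\zeta^2/\psi^2\to C_*$, both bounds tend to $2\Phi(\sqrt{C_*})-1$. The risk is therefore $np\{2\Phi(\sqrt{C_*})-1\}(1+o(1))$. ∎
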